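# The convex hull of three nearby points is given to leading order by the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the closed convex hull of a set shrinking homothetically to a point of a Riemannian manifold has an anisotropic scaling limit. To leading order the limit is described by a nonlinear obstacle problem, which for three points we solve using the heat equation. In dimension three this gives a closed formula for the leading term of the volume. For generic metrics on compact manifolds, we determine the hull of every sufficiently small compact set up to translation and a bounded dilation.

## 1. Introduction

We compute the asymptotic shape and size of small convex hulls in a smooth Riemannian manifold $M$ of dimension $n$. Let $K\subset T_pM$ be a small compact set containing $0$. The closed convex hull of $\exp_pK$ is the smallest closed set which contains $\exp_pK$ and the minimizing geodesic between any two of its points. We write $H(K)\subset T_pM$ for this hull in normal coordinates, and $\operatorname{vol}H(K)$ for its Riemannian volume.

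Let $\Pi$ be the span of $K$. Magnify $H(\varepsilon K)$ by $\varepsilon^{-1}$ along $\Pi$ and by $\varepsilon^{-3}$ across it. These sets converge as $\varepsilon\to0$. The lower boundary of the limit in a direction $\xi\perp\Pi$ is the largest subsolution of

$$\max\{u-g,\,-\lambda_1(D^2u+A_\xi(x))\}=0,\qquad A_\xi(x)[h,h]=\tfrac23\langle R(x,h)h,\xi\rangle \tag{Ob}$$

(see §2). Here $\lambda_1$ is the smallest eigenvalue, and the obstacle $g$ is $0$ on $K$ and $+\infty$ elsewhere. The curvature $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$ is evaluated at $p$. Without the curvature term, (Ob) is Oberman's equation for the convex envelope [10].

When $K$ consists of three points, (Ob) can be solved explicitly (see §3). For example, let $n=3$, and let the triangle have area $S>0$ and unit normal $\nu$. Write the component of $\operatorname{Ric}(\nu)$ in $\Pi$ as $\kappa e_2$, where $\kappa\ge0$ and $e_1,e_2$ is an orthonormal basis of $\Pi$. Project the vertices to the $e_1$ axis, and let $L_1,L_2$ be the two consecutive gaps. Then

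$$\operatorname{vol}H(\varepsilon K)=\frac{\kappa S^2}{45}\Big(2(L_1+L_2)-\frac{L_1L_2}{L_1+L_2}\Big)\varepsilon^5+o(\varepsilon^5). \tag{Vol}$$

In higher dimensions the hull has further, thinner directions, which are produced by iterating the curvature and its derivatives. Theorem 1 gives the limit on all these scales and the exact order of the volume. Theorem 4 applies to generic metrics on compact manifolds. It gives bounds which are uniform over all small sets, including degenerating triangles.

Berger [2, Note 6.1.3.1] asked what the convex hull of three points is when $n\ge3$. The closest earlier work is by Lytchak and Petrunin [8]. They proved that for a generic metric the hull, taken without closure, is not closed and has interior points, unless the points lie on a geodesic. Their results are qualitative, and we know of no earlier determination of the shape or the volume. The regularity of hulls at a fixed scale is studied in [4, 6] and is not addressed here.

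Our dilations and uniform estimate are modelled on the nilpotent approximation and the ball-box theorem of sub-Riemannian geometry [1, 9], with curvature in place of the Lie bracket.

## 2. Derivation of the equation

We first describe the scales which occur.

**Definition 1.** The *word* of length one is the identity of $T_pM$. If $w_1,\dots,w_{j+3}$ are words in separate variables and $j\ge0$, then $(\nabla^jR)_p(w_1,\dots,w_{j+3})$ is a word. A word is thus a multilinear map into $T_pM$, and its *length* is the number of its variables. A *word in $K$* is the value of a word on vectors of $K$.

There are finitely many words of each length, and none of length two. A word of length at least three vanishes when all its entries are parallel, by the antisymmetry of $R$.

Let $V_d$ be the span of the words in $K$ of length at most $d$, so that $V_0=0$ and $V_1=V_2=\Pi$. Fix $N\ge3$, and put

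$$W_d=V_d\cap V_{d-1}^\perp\quad(1\le d<N),\qquad W_N=V_{N-1}^\perp,\qquad Q=\sum_d d\,\dim W_d .$$

Let $\delta_\varepsilon$ be the linear map which multiplies $W_d$ by $\varepsilon^d$. Lebesgue measure is written $|\cdot|$. The proof of the next theorem is given at the end of the section.

**Theorem 1.** *Let $K\subset T_pM$ be compact, with $0\in K$.*

*(a) As $\varepsilon\to0$, the sets $\delta_\varepsilon^{-1}H(\varepsilon K)$ converge in the Hausdorff metric to a compact set $\hat H_N$, and $\varepsilon^{-Q}\operatorname{vol}H(\varepsilon K)\to|\hat H_N|$.*

*(b) If $V_N=T_pM$, then $|\hat H_N|>0$. If no $V_d$ equals $T_pM$, then $\operatorname{vol}H(\varepsilon K)=O(\varepsilon^k)$ for every $k$.*

*(c) In coordinates $(x,z)\in\Pi\times\Pi^\perp$, the set $\hat H_3$ is the closed convex hull of $K$ for the geodesic equation*

$$x''=0,\qquad z''=-\tfrac23\big(R(x,x')x'\big)^\perp. \tag{1}$$

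Part (c) leads to the obstacle problem. Write $\operatorname{conv}K$ for the Euclidean convex hull.

**Definition 2.** Let $A$ be a continuous field of quadratic forms. A real lower semicontinuous function $u$ on $\operatorname{conv}K$ is *$A$-convex* if $u(x(t))-\zeta(t)$ is convex whenever $x(t)$ is an affinely parametrized segment and $\zeta''=-A(x)[x',x']$. A *subsolution* of (Ob) is an $A_\xi$-convex function with $u\le0$ on $K$.

For smooth functions, $A$-convexity means $\lambda_1(D^2u+A)\ge0$.

**Theorem 2.** *For each $\xi\in\Pi^\perp$, (Ob) has a largest subsolution $u_\xi$, and*

$$\hat H_3=\{(x,z): x\in\operatorname{conv}K,\ \langle\xi,z\rangle\ge u_\xi(x)\text{ for all }\xi\in\Pi^\perp\}.$$

*Proof.* Since $x''=0$, the set $\hat H_3$ projects onto $\operatorname{conv}K$. Its fibers are convex, because vertical segments solve (1). So the formula holds with

$$u_\xi(x)=\min\{\langle\xi,z\rangle:(x,z)\in\hat H_3\}.$$

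This function is lower semicontinuous and is at most $0$ on $K$. It is $A_\xi$-convex because the geodesic joining two minimizers lies in $\hat H_3$. If $u$ is any subsolution, then $\{\langle\xi,z\rangle\ge u(x)\}$ is closed, is convex for (1), and contains $K$. Hence $u\le u_\xi$. $\square$

Theorem 1 rests on three lemmas. Write the geodesic equation in normal coordinates as $x''=-\Gamma_x(x',x')$, with $\Gamma_x$ symmetric. The first lemma is the classical expansion of $\Gamma$.

**Lemma 1.** *For each $N\ge3$,*

$$\Gamma_x(a,b)=\sum_{d=3}^NP_d(x,a,b)+E_N(x,a,b),$$

*where $P_d$ is a universal linear combination of words of length $d$ with entries $x,\dots,x,a,b$, and $P_3(x,a,a)=\frac23R(x,a)a$.*

*For $i\ge0$, let $\Phi=\partial_x^iE_N(x,a,b)[c_1,\dots,c_i]$, regarded as a function of all its vector arguments. Its derivatives of order at most $N$ vanish at the origin. Also $\Phi=0$ when all the arguments lie on one line through $0$.*

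*Proof.* Use the frame which is parallel along rays from $p$. Let $\theta$ be its coframe, $\omega$ its connection form, and $R_x$ the curvature in this frame. The Taylor series of $R_x$ is $\sum_j(\nabla^j_{x,\dots,x}R)_p/j!$. Since $\theta_x(x)=x$ and $\omega_x(x)=0$, Cartan's structure equations give

$$(1+x\cdot\partial_x)\theta_x(a)=a+\omega_x(a)x,\qquad(1+x\cdot\partial_x)\omega_x(a)=R_x(x,\theta_x(a)).$$

By induction on the degree, the Taylor terms of $\theta_x(a)$ and $\omega_x(a)b$ are universal combinations of words. The first terms are $\theta_x(a)=a+\frac16R(x,a)x+\cdots$ and $\omega_x(a)=\frac12R(x,a)+\cdots$. Now use

$$\theta_x(\Gamma_x(a,b))=\partial_a\theta_x(b)+\omega_x(a)\theta_x(b),$$

and invert $\theta_x$ by its Neumann series. This gives the $P_d$, with a remainder which is $O(|x|^{N-1})$ and bilinear in $a,b$. Finally, each $P_d$ vanishes on parallel arguments, and so does $\Gamma$, since lines through $0$ are geodesics. $\square$

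Call a torsion-free connection $\Gamma$ on $\mathbb R^n$ a *model* if, in some basis, the $i$th component of $\Gamma_x(a,b)$ is a polynomial in the first $i-1$ coordinates of $x,a,b$. Its geodesic equation is solved by successive integration. There is therefore a unique geodesic $\gamma(a,b,t)$ equal to $a$ at $t=0$ and to $b$ at $t=1$, and $\gamma$ is polynomial in $(a,b,t)$. Each exponential map is a diffeomorphism of $\mathbb R^n$.

A hull is built by infinitely many operations, so its continuity under changes of the connection needs proof. We compare the squared distance with a concave weight, in the spirit of Kendall's convex geometry [7].

**Lemma 2.** *Let $p_j$ stay in a compact subset of $M$, and let $T_j:\mathbb R^n\to T_{p_j}M$ be linear isomorphisms with $\|T_j\|\to0$. Suppose that the connections pulled back by $\exp_{p_j}\circ T_j$ converge in $C^\infty_{\rm loc}$ to a model. Let $K_j\to K$ be compact sets containing $0$.*

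*Then the closed convex hull $\hat H$ of $K$ in the model is compact, and $H_j=T_j^{-1}H(T_jK_j)$ converges to $\hat H$. Every compact subset of the interior of $\hat H$ lies in $H_j$ for large $j$, and $|H_j|\to|\hat H|$.*

*Proof.* 1. By Taylor's formula in $b$, the midpoint map of the model is

$$m(a,b)=\tfrac12(a+b)+q(a,b)[h,h],\qquad h=b-a.$$

The $i$th component of the last term involves only earlier coordinates. Multiply the coordinates in turn by sufficiently small constants. We may then assume that $K$ lies in the interior of the closed unit ball $B$, and that $q$ is as small as we wish in $C^1(B\times B)$.

By smooth dependence for ODEs and the inverse function theorem, the $j$th connection has a midpoint map $m_j$ on $B\times B$, and $m_j\to m$ smoothly. The corresponding geodesics in $M$ have length $O(\|T_j\|)$, so they are the unique minimizing ones. Thus $q_j\to q$ in $C^1$.

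Put $c=1/200$. We may assume that $q$, and $q_j$ for large $j$, satisfy

$$\|q(a,b)\|\le c,\qquad\|q(a,b)-q(a',b')\|\le c\rho,\qquad\text{where }\rho^2=\tfrac12(|a-a'|^2+|b-b'|^2).$$

Each of the midpoint maps then satisfies

$$|m(a,b)|^2\le\tfrac12(|a|^2+|b|^2)-\tfrac18|h|^2. \tag{2}$$

So $B$ is closed under midpoints. Each hull is therefore the smallest closed subset of $B$ which contains the given set and is closed under midpoints.

2. Put $k=|(a-a')-(b-b')|$, so that $k\le2\rho\le4$. The quadratic terms of $m(a,b)$ and $m(a',b')$ differ by a vector $e$ with

$$|e|\le c(\rho|h|^2+2k|h|+k^2)\le\rho.$$

The parallelogram law gives

$$|m(a,b)-m(a',b')|^2\le\rho^2-\tfrac14k^2+3\rho|e|\le(1+6c|h|^2)\rho^2, \tag{3}$$

because $3\rho|e|\le6c\rho^2|h|^2+9ck^2$.

Let $m,\tilde m$ be two of our midpoint maps, and let $H,\tilde H$ be the hulls of the corresponding sets $K,\tilde K$. Put

$$d=\operatorname{dist}(\cdot,H),\qquad\psi(x)=2-|x|^2,\qquad U=\{x\in B:d^2\le\eta\psi\}.$$

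Given $a,b\in U$, apply (3) with $a',b'$ their nearest points in $H$, and then apply (2) to $\tilde m$. This gives

$$d(m(a,b))^2\le\tfrac\eta2(\psi(a)+\psi(b))+12c\eta|h|^2\le\eta\psi(\tilde m(a,b))-\tfrac\eta{16}|h|^2.$$

Replacing $m$ by $\tilde m$ on the left costs at most $4\|q-\tilde q\|_\infty|h|^2$. So $U$ is closed under $\tilde m$ if $\eta\ge64\|q-\tilde q\|_\infty$. It contains $\tilde K$ if $\sqrt\eta$ is at least the Hausdorff distance from $K$ to $\tilde K$. Under these two conditions $d\le\sqrt{2\eta}$ on $\tilde H$. The argument is symmetric, so $H_j\to\hat H$.

3. Let $H$ be one of the hulls, and let $x\notin H$ with $|x|\le2$. Take a nearest point $y\in H$, and put $\nu=(x-y)/|x-y|$. For $a_0\in H$, define $a_{i+1}=m(y,a_i)$ and $h_i=a_i-y$. Then $|h_{i+1}|\le0.51|h_i|$, and $2^ih_i$ converges to a vector $v$ with $|v-h_0|\le5c|h_0|^2$.

Since $y$ is nearest, $\langle v,\nu\rangle\le0$. Hence $\langle h_0,\nu\rangle\le|h_0|^2/40$, and the open ball of radius $20$ about $y+20\nu$ misses $H$. Consequently, for each $s\le1$, some point at distance $s$ from $x$ has distance at least $s$ from $H$.

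Applied to $H_j$, this shows that $x\in H_j$ whenever $\bar B(x,s)\subset\hat H$ and the Hausdorff distance from $H_j$ to $\hat H$ is less than $s$. Applied to $\hat H$ and passed to the limit at boundary points, it shows that no point of $\partial\hat H$ is a density point of $\hat H$. So $|\partial\hat H|=0$, and the indicator functions converge almost everywhere. $\square$

The next lemma uses an algebraic form of the fact that a convex set without interior is totally geodesic [5].

**Lemma 3.** *Suppose that a model satisfies $\Gamma_x(x,x)=0$. Let $K\ni0$ be compact, and suppose that the words in $K$, formed with the curvature of the model at $0$, span $\mathbb R^n$. Then the hull of $K$ has interior points.*

*Proof.* Choose a finite subset of $K$ which contains $0$ and has the same span as $K$. Taking geodesic cones over its points in turn gives a set $S_0$ which contains it and is a polynomial image of a cube. Put $S_{j+1}=\gamma(S_j\times S_j\times[0,1])$.

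The $S_j$ increase, lie in the hull, and are polynomial images of cubes. Their Zariski closures are irreducible, so by dimension two consecutive closures coincide. Call this algebraic set $Z$. Then $\gamma(Z\times Z\times\mathbb R)\subset Z$. Thus $\exp_a^{-1}Z$ is invariant under scalar multiplication for every $a\in Z$.

A nonempty real algebraic set is a submanifold near some point $a$ (see [3]). For this $a$, the cone $\exp_a^{-1}Z$ is smooth at its vertex, so it is a linear subspace. Hence $Z$ is a submanifold everywhere, and the same reasoning gives $Z=\exp_a(T_aZ)$ for all $a\in Z$.

Since $\exp_0$ is the identity, $Z$ is a totally geodesic linear subspace. The connection restricts to it, so it contains every word in $K$. Thus $Z=\mathbb R^n$. A polynomial map with Zariski dense image is a submersion on a dense open set, so some $S_j$ has interior points. $\square$

*Proof of Theorem 1.* Let $w$ be a word, let $v_i\in W_{d_i}$, and put $D=\sum d_i$. If $D<N$, then $w(v_1,v_2,\dots)\in V_D$ by multilinearity. Therefore

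$$\delta_\varepsilon^{-1}w(\delta_\varepsilon v_1,\delta_\varepsilon v_2,\dots)$$

converges to the $W_D$ component of $w(v_1,v_2,\dots)$ if $D\le N$, and to $0$ if $D>N$. By Lemma 1, the rescaled remainder $E_N$ is $O(\varepsilon)$ locally, with all its derivatives.

So the connections pulled back by $\delta_\varepsilon$ converge. The $W_D$ component of the limit depends only on the components in $W_d$ with $d<D$, so the limit is a model. For $N=3$ it is (1). Since $\delta_\varepsilon K=\varepsilon K$ and $\det\delta_\varepsilon=\varepsilon^Q$, Lemma 2 gives (a) and (c).

The words of the model are the limits of the rescaled words, because the convergence is smooth. If $V_N=T_pM$, each $W_d$ is spanned by the $W_d$ components of the words in $K$ of length $d$. Lemma 3 then gives $|\hat H_N|>0$. If no $V_d$ equals $T_pM$, then $Q\ge N$ for every $N$. This proves (b). $\square$

## 3. Solution of the equation for three points

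Let $K=\{0,v_1,v_2\}$ be the vertex set of a triangle of area $S>0$. The dimension $n\ge3$ is arbitrary.

**3.1. Reduction to a normal form.** Fix $\xi\in\Pi^\perp$. Choose an orthonormal basis of $\Pi$, with coordinates $(x,y)$, such that

$$\langle R(e_1,e_2)e_2,\xi\rangle=0,\qquad\langle R(e_1,e_2)e_1,\xi\rangle=-\kappa\le0.$$

When $n=3$ and $\xi=\nu$, these conditions say that $\operatorname{Ric}(\nu,e_1)=0$ and $\operatorname{Ric}(\nu,e_2)=\kappa$, as in §1.

Along solutions of (1) we have $\langle\xi,z\rangle''=\frac{2\kappa}3(xy'-yx')x'$. Equivalently,

$$\big(\langle\xi,z\rangle-\tfrac\kappa6x^2y\big)''=-\kappa\,y\,x'^2 .$$

Substitute $x=x_0+LX$ and $y=c_0+c_1x+\mu Y$, so that the vertices become $(0,0)$, $(1,0)$ and $(\alpha,1)$. With $L_1,L_2$ the gaps between the $x$ coordinates of the vertices,

$$L=L_1+L_2,\qquad\alpha=L_1/L\in[0,1],\qquad|\mu|L=2S.$$

Let $P$ be the cubic $\kappa(x^2y/6-c_0x^2/2-c_1x^3/6)$ minus its affine interpolant at the vertices. The substitution

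$$\langle\xi,z\rangle=P(x,y)+\kappa\mu L^2Z \tag{4}$$

carries the solutions of

$$X''=Y''=0,\qquad Z''=-Y\,X'^2 \tag{5}$$

to the projected solutions of (1).

A continuous map between models which takes geodesics to geodesics takes the hull of a compact set onto the hull of its image. Indeed, images and preimages of convex sets are convex. So it suffices to find the hull for (5). The range of $\langle\xi,z\rangle$ on each fiber of $\hat H_3$, and hence $u_\xi$, is then given by (4).

**3.2. The heat equation.** Write the triangle as

$$\Delta=\{0\le X\le1,\ 0\le Y\le\tau(X)\},$$

and put $\beta=1-\alpha$. Let $f_+$ and $f_-$ solve $f_t=f_{XX}$ with initial value $\tau$. The function $f_+$ is held at zero at $X=0,1$. The function $f_-$ is held at zero at $X=0,\alpha,1$, and solves the equation on the intervals between these points.

**Theorem 3.** *The closed convex hull for (5) of the vertices of $\Delta\times\{0\}$ is $\{(X,Y)\in\Delta,\ u_-\le Z\le u_+\}$, where*

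$$u_-=\int_0^\infty\max\{f_-(X,t)-\tau(X)+Y,\,0\}\,dt,\qquad u_+=\int_0^\infty\min\{f_+(X,t),\,Y\}\,dt-\frac{\alpha\beta}3Y.$$

*Its volume is $(2-\alpha\beta)/180$.*

*Proof.* 1. Since $\tau$ is concave and nonnegative, $0\le f_\pm\le\tau$. Comparison with time translates then gives $\partial_tf_\pm\le0$. The data are not stationary, so the strong maximum principle gives $\partial_tf_\pm<0$ for $t>0$, away from the points held at zero. Both solutions decay exponentially, so $u_\pm$ are continuous on $\Delta$ by dominated convergence.

Put $F_\pm(X,t)=\int_t^\infty f_\pm(X,s)\,ds$. On the relevant intervals $\partial_X^2F_\pm=-f_\pm$, with zero boundary values. The Green function of $(0,1)$ with pole $\alpha$ is $\alpha\beta\tau$, and $\int\tau^2=1/3$. Hence $F_+(\alpha,0)=\alpha\beta/3$, and

$$F_+(\cdot,0)=F_-(\cdot,0)+\tfrac13\alpha\beta\,\tau. \tag{6}$$

It follows that $u_\pm=F_-(X,0)$ on $Y=\tau(X)$. Also $u_\pm=0$ on $Y=0$, and on the vertical side if there is one. So over $\partial\Delta$ both graphs consist of the three geodesics joining the vertices. In addition, $u_-=0$ on $X=\alpha$. This part of its graph is the geodesic from $(\alpha,0,0)$ to $(\alpha,1,0)$, so it too lies in the hull.

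2. Let $A=Y\,e_1\otimes e_1$. The following computation is a partial Legendre transform in $Y$.

In the interior of $\Delta$, the equation $f_+(X,t)=Y$ defines a smooth function $t(X,Y)>0$, and

$$u_+=tY+F_+(X,t)-\tfrac13\alpha\beta Y.$$

The right side is stationary in $t$. So $\partial_Yu_+=t-\alpha\beta/3$ and $\partial_Xu_+=\partial_XF_+$. Differentiating again gives

$$D^2u_++A=\frac{n_+\otimes n_+}{\partial_tf_+},\qquad n_+=(\partial_Xf_+,\,-1). \tag{7}$$

At interior points with $X\ne\alpha$, define $t$ instead by $f_-(X,t)=\tau(X)-Y$. Then

$$u_-=F_-(X,0)-F_-(X,t)-t(\tau-Y),$$

and in the same way

$$D^2u_-+A=-\frac{n_-\otimes n_-}{\partial_tf_-},\qquad n_-=(\partial_Xf_--\tau',\,1). \tag{8}$$

By (7) and continuity, $-u_+$ is $(-A)$-convex on $\Delta$. By (8), $u_-$ is $A$-convex on each side of $X=\alpha$. It is nonnegative and vanishes on that line, so its slope along a crossing segment cannot jump downward. Hence $u_-$ is $A$-convex on $\Delta$.

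Thus $\{u_-\le Z\le u_+\}$ is compact, is convex for (5), and contains the vertices. It therefore contains the hull.

3. As in Theorem 2, the hull has the form $\{U_-\le Z\le U_+\}$, where $U_-$ is $A$-convex and $-U_+$ is $(-A)$-convex. The function $U_-+X^2/2$ is finite and convex on a triangle, so $U_-$ is upper semicontinuous [11, Theorem 10.2].

For $\eta>0$, maximize

$$U_--u_-+\eta(X^2+Y^2)$$

over $\Delta$. Suppose that a maximum occurs at an interior point with $X\ne\alpha$. Take the line through it in the null direction of (8), and let $\zeta''=-YX'^2$ along that line. Then $U_--\zeta$ is convex, while $\zeta-u_-+\eta(X^2+Y^2)$ has positive second derivative near the point. Their sum is strictly convex there, which is a contradiction.

So the maximum lies on $\partial\Delta$ or on $X=\alpha$, where $U_-\le u_-$ by step 1. Letting $\eta\to0$ gives $U_-\le u_-$ everywhere. The same argument with (7) gives $U_+\ge u_+$. This identifies the hull.

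4. Put $I_\pm=\int_0^1\tau F_\pm(\cdot,0)\,dX$. On $(0,\alpha)$ we have $F_-(X,0)=(\alpha^2X-X^3)/(6\alpha)$, and similarly on $(\alpha,1)$. With (6), this gives

$$I_-=\frac{\alpha^3+\beta^3}{45}=\frac{1-3\alpha\beta}{45},\qquad I_+=I_-+\frac{\alpha\beta}9.$$

Since $\frac d{dt}\int f_\pm F_\pm\,dX=-2\int f_\pm^2\,dX$, we have $\iint f_\pm^2\,dX\,dt=I_\pm/2$. Integrating first in $Y$ yields

$$\int_\Delta u_-=\iint\tfrac12f_-^2=\frac{I_-}4,\qquad\int_\Delta u_+=\iint\big(\tau f_+-\tfrac12f_+^2\big)-\frac{\alpha\beta}{18}=\frac{3I_+}4-\frac{\alpha\beta}{18}.$$

The difference is $I_-/2+\alpha\beta/36=(2-\alpha\beta)/180$. $\square$

**Corollary.** *If $n=3$, then (Vol) holds. If $n=4$ and the map $\varrho:\Pi\to\Pi^\perp$ given by $\varrho(h)=(R(e_1,e_2)h)^\perp$ is invertible, then*

$$\operatorname{vol}H(\varepsilon K)=c_*\,|\det\varrho|\,S^4\varepsilon^8+o(\varepsilon^8),$$

*where $c_*>0$ is an absolute constant.*

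*Proof.* For $n=3$, the substitutions of §3.1 have Jacobian $\kappa\mu^2L^3=4\kappa S^2L$. Apply Theorems 1 and 3.

In any dimension, consider the hull of $0,(e_1,0),(e_2,0)$ in $\mathbb R^2\times\mathbb R^2$ for the equation $s''=0$, $r''=-\frac23\det(s,s')s'$. By (1), $\hat H_3$ is the image of this one body under

$$(s,r)\mapsto\Big(s_1v_1+s_2v_2,\ \big(R(v_1,v_2)(r_1v_1+r_2v_2)\big)^\perp\Big).$$

For $n=4$ the Jacobian is $(2S)^4|\det\varrho|$. Positivity of $c_*$ follows from Theorem 1(b). $\square$

**3.3. Stochastic control interpretation.** This subsection is explanatory and is not used in the proofs. In the control problem of [10], one steers a one-dimensional Brownian motion by choosing a direction $\theta$. Formally, (Ob) adds the running cost $A_\xi[\theta,\theta]$. In the normal form (5), horizontal motion is charged in proportion to the height $Y$.

By (8), the direction to choose is tangent to the curve $Y=\tau-f_-(\cdot,t)$. Let $X_s$ be a Brownian motion with generator $\partial_X^2$. Up to the first exit, $Y_s=\tau(X_s)-f_-(X_s,t-s)$ is a martingale precisely because $f_-$ solves the heat equation. So the particle moves tangentially to these curves while passing from each one to the next. In flat space it could stay on a segment.

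## 4. A uniform estimate for the hull

Theorem 1 fixes the shape of $K$. To allow all shapes, we assume the following condition.

**(G)** For each $p$ and all linearly independent $X,Y\in T_pM$, the space $T_pM$ is spanned by $X$ and the words which have one entry $Y$ and all other entries $X$.

This span contains $X$ and $Y$, and is invariant under the Jacobi operators $v\mapsto(\nabla^j_{X,\dots,X}R)(v,X)X$. Lytchak and Petrunin [8, Claim 3.1] prove that, for some $k$, a $C^k$-generic metric admits no proper subspace of dimension greater than one which contains $X\neq0$ and is invariant under these operators. So (G) holds for generic metrics.

Let $B_N(K)$ be the Euclidean convex hull of the words in $K$ of length at most $N$ and their negatives.

**Theorem 4.** *Let $M$ be compact, without boundary, and satisfy (G). There are $N$, $C$ and $r>0$ with the following property. For every $p$ and every compact $K\ni0$ in the ball of radius $r$ in $T_pM$, there is $x_0\in T_pM$ such that*

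$$x_0+C^{-1}B_N(K)\subset H(K)\subset C\,B_N(K).$$

*In particular, $\operatorname{vol}H(K)$ is bounded above and below by constant multiples of $\max|\det(w_1,\dots,w_n)|$, taken over words in $K$ of length at most $N$.*

*Proof.* 1. By compactness there are $N\ge3$ and $c>0$ such that, for all orthonormal $X,Y$, the symmetric convex hull of $X$ and the words in (G) of length at most $N$ contains the ball of radius $c$.

Let $\ell X$ be a longest vector of $K$, with $|X|=1$ and $\ell\le1$. Let $\sigma$ be the largest distance from a point of $K$ to $\mathbb RX$. If $\sigma=0$, both $H(K)$ and $B_N(K)$ are segments and the claim is immediate.

Otherwise $K$ contains $sX+\sigma Y$, with $Y\perp X$ a unit vector and $|s|\le\ell$. By multilinearity, a word of length at most $N$ with one entry $\sigma Y$ and all other entries $\ell X$ lies in $2B_N(K)$. Hence

$$B_N(K)\ \text{ contains the ball of radius }\ \tfrac c2\,\ell^{N-1}\sigma. \tag{9}$$

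Put $\Sigma=\{v:|v|\le\ell,\ \operatorname{dist}(v,\mathbb RX)\le\sigma\}$. A word of length $d\ge3$ vanishes on $(X,\dots,X)$, so it is $O(\ell^{d-1}\sigma)$ on entries from $\Sigma$. Therefore $B_N(K)$ lies in a fixed multiple of $\Sigma$. Also, by (9),

$$\text{words in }K\text{ of length }d>N\text{ lie in }\ C_d\,\ell\,B_N(K). \tag{10}$$

Thus each fixed word maps entries from $B_N(K)$ into a fixed multiple of $B_N(K)$.

On any fixed multiple of $\Sigma$, each function $\Phi$ of Lemma 1 has gradient $O(\ell^N)$, and it vanishes when all arguments lie in $\mathbb RX$. So $\Phi=O(\ell^N\sigma)$ there. By (9), its values lie in $O(\ell)B_N(K)$. All these bounds are uniform in $p$ and $K$.

2. Suppose that the theorem fails. Then there are $p_j,K_j$, with $\ell_j\to0$ and $\sigma_j>0$, for which the inclusions fail with $C=j$. By John's theorem, choose linear maps $T_j$ such that $T_j^{-1}B_N(K_j)$ lies between the balls of radii $1$ and $\sqrt n$. Then $\|T_j\|\to0$.

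By step 1, the pullbacks of $P_3,\dots,P_N$ have bounded coefficients, and the pullback of $E_N$ tends to zero in $C^\infty_{\rm loc}$. Along a subsequence, the connections converge to a polynomial connection $\hat\Gamma$ with $\hat\Gamma_x(x,x)=0$, and $T_j^{-1}K_j\to\hat K$. The words converge to those of $\hat\Gamma$, and $\hat\Gamma$ is the sum of the corresponding $P_d$.

The words in $\hat K$ span $\mathbb R^n$, by the choice of $T_j$. Those of length greater than $N$ vanish, by (10). Let $\mathcal F_d$ be the span of the words in $\hat K$ of length at least $d$. Then

$$\mathbb R^n=\mathcal F_1\supset\mathcal F_2\supset\dots\supset\mathcal F_{N+1}=0.$$

A word of length at least three with an entry in $\mathcal F_d$ takes its value in $\mathcal F_{d+1}$. So $\hat\Gamma$ modulo $\mathcal F_{d+1}$ depends only on its arguments modulo $\mathcal F_d$. In a basis adapted to this flag, $\hat\Gamma$ is a model.

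By Lemmas 2 and 3, for large $j$ the sets $T_j^{-1}H(K_j)$ lie in one fixed ball and contain another. This contradicts the choice of $K_j$.

Finally, the volume of the symmetric convex hull of a compact set of vectors is comparable to the largest determinant of $n$ of them, with constants depending only on $n$. $\square$
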